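# Nearly Linear-Time Approximation of Switched Linear RC Circuits with Grounded Capacitors: Physical Models of In-Memory Computing with IR Drop and Sneak Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

The physical model of a charge-domain in-memory computing (IMC) circuit is a differential equation that changes at every input spike. When wire resistance (IR drop) and sneak paths couple the nodes, event-by-event simulation costs the size of the circuit times the number of events. We show that this product can be avoided.

Consider any network of linear resistors, ideal switches and grounded capacitors, with a switching schedule known in advance and described by $m$ conduction intervals. A randomized algorithm approximates all final voltages in $\tilde O(m\,\varepsilon^{-O(1)})$ exact real operations. The electrostatic energy of its error is at most $\varepsilon^2$ times the heat that the circuit dissipates. The cost depends only polylogarithmically on the range of the circuit parameters. The algorithm also estimates the gradient of a linear read-out with respect to all log-conductances, with an analogous guarantee.

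For circuits of bounded treewidth, such as resistive bit lines and passive dendritic trees, the cost of the voltages is polylogarithmic in $1/\varepsilon$. The same improvement for all topologies would count triangles in graphs in nearly linear time.

## 1 Introduction

The energy cost of deep learning has drawn attention to IMC, which uses Ohm's and Kirchhoff's laws to process signals where the weights are stored. A real array, however, does not compute the weighted sum of an artificial neural network (ANN). Its currents depend on its voltages, its wires have resistance and capacitance, and charge can take unintended paths.

Sakemi et al. [1] proposed training the differential equation of the circuit itself. Their RC-Spike neuron is a capacitor that input spikes connect, through resistors, to two reversal potentials. Because every spike changes the equation, they introduced differentiable spike-time discretization (DSTD), which replaces the spikes by weighted events on a coarse, randomly offset grid. DSTD was later extended to leaky neurons [2]. Both works treat neurons with a single voltage. Ref. [1] names IR drop and sneak currents as nonidealities outside its model, and suggests modeling those nonidealities that leave learning efficient.

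This raises the question of how much circuit physics can be included at nearly the cost of an ANN. With IR drop and sneak paths, one switch can affect every voltage, over many time scales. A circuit without switches can be simulated in nearly linear time by the algorithm of Orecchia, Sachdeva and Vishnoi [3]. Restarting it at each event takes quadratic time in general, and about $N^3$ operations for an $N\times N$ crossbar whose inputs each spike once. An ANN layer needs only $N^2$.

In this study, we remove the factor due to the number of events for every linear RC circuit with grounded capacitors and a prescribed schedule. The error is measured against the dissipated heat. Mathematically, we approximate the time-ordered exponential of a changing graph Laplacian, applied to a vector, in time nearly linear in the number of edge updates. To our knowledge, no such algorithm was known, even for constant accuracy.

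## 2 Results

A *switched RC circuit* has $n$ nodes and $m$ *pulses*. Node $a$ has capacitance $c_a$ to ground. Pulse $e$ joins two nodes by a conductance $g_e$ during an interval $I_e\subseteq[0,1]$. A wire is a pulse with $I_e=[0,1]$, and a switch that closes several times contributes several pulses. We discard isolated nodes, so $n\le 2m$.

Let $b_e$ have entries $+1$ and $-1$ at the ends of $e$ and zeros elsewhere, and let $C=\operatorname{diag}(c_a)$. The voltages obey

$$
C\dot v=-L(t)v,\qquad L(t)=\sum_{e:\,t\in I_e}g_eb_eb_e^{T},\qquad v(0)=v_0. \tag{1}
$$

Writing $\|x\|_A^2=x^*Ax$, the dissipated heat is

$$
Q=\int_0^1\|v\|_{L(t)}^2\,dt=\tfrac12\left(\|v_0\|_C^2-\|v(1)\|_C^2\right).
$$

Let all $c_a$, $g_e$ and $|I_e|$ lie in $[1/U,U]$. For $0<\varepsilon\le1/2$, put $W=2mU/\varepsilon$. The notation $\tilde O$ hides powers of $\log W$. We charge unit cost for exact real arithmetic, comparisons, elementary functions, and uniform or Gaussian random numbers.

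A supply is represented by a node with a large capacitance $c_\infty$. If all voltages lie in $[0,V_{\rm dd}]$, this node drifts by at most $mUV_{\rm dd}/c_\infty$, with $U$ here bounding the conductances. By the maximum principle, the other nodes are affected by no more than this. Enlarging $c_\infty$ costs only logarithmic factors.

The accumulation phase of an RC-Spike neuron is thus a special case of (1). A synapse of weight $w_j$ is a pulse of conductance $w_j/E^\pm_{\rm rev}$ to the supply $E^\pm_{\rm rev}$, lasting from its spike time until time $1$.

### 2.1 Any topology can be simulated in nearly linear time

**Theorem 1.** *There are an absolute constant $c$ and a randomized algorithm with the following property. Given a switched RC circuit, vectors $v_0,p_1$, and $\varepsilon$, it uses $\tilde O(m\varepsilon^{-c})$ operations. With probability at least $0.9$, it returns $\hat v$ and numbers $\hat\Gamma_e$ such that*

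$$
\|\hat v-v(1)\|_C\le\varepsilon\sqrt Q, \tag{2}
$$

$$
\sum_e|\hat\Gamma_e-\Gamma_e|\le\varepsilon\|p_1\|_C\sqrt Q,
\qquad\text{where }\Gamma_e=\frac{\partial\,(p_1^TCv(1))}{\partial\ln g_e}. \tag{3}
$$

The error in (2) is always at most $\varepsilon\|v_0\|_C$. For circuits with supplies, the bound in terms of heat is the useful one. Suppose that $Q\le\chi V_{\rm dd}^2\sum_ac_a$, where the sum excludes the supplies. Then the capacitance-weighted root-mean-square error of the other nodes is at most $\varepsilon\sqrt\chi\,V_{\rm dd}$. At fixed accuracy and bounded $\chi$, a single-spike crossbar with IR drop and sneak paths therefore costs as much as an ANN layer, up to logarithmic factors.

### 2.2 Bit lines and dendritic trees admit high precision

**Theorem 2.** *Suppose that the graph of all pulses is given with a tree decomposition of width $w$ and $O(m)$ bags. Then (2) can be achieved in $\tilde O(mw^3)$ operations, and (3) in $\tilde O(mw^3\varepsilon^{-2})$ operations, with probability at least $0.9$.*

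The width is bounded for an array whose columns each contain a bounded number of parallel resistive lines and share only a bounded number of ideal supplies. It is also bounded for a passive dendritic tree with rectangular synaptic conductances and a bounded number of reversal potentials. The classical method for such trees [4] visits every compartment at each time step. Theorem 2 spends polylogarithmic amortized time per synaptic pulse.

**Table 1.** Cost of computing the final voltages.

| | General circuit | $N\times N$ crossbar, $F$ pulses per input | Tree, $N$ nodes and $N$ synaptic pulses |
|---|---|---|---|
| Event by event, using [3] | $\tilde O(m^2)$ | $\tilde O(FN^3)$ | $\tilde O(N^2)$ |
| This study | $\tilde O(m\varepsilon^{-c})$ | $\tilde O(FN^2\varepsilon^{-c})$ | $\tilde O(N)$ |

There is an obstacle to high precision for general topologies.

**Proposition 3.** *If (2) can be achieved in $\tilde O(m)$ operations for all switched RC circuits, then the triangles through every edge of a graph with $\mu$ edges can be counted in $\mu(\log\mu)^{O(1)}$ operations.*

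We know of no nearly linear-time algorithm even for detecting a triangle.

### 2.3 Errors are charged to dissipation

The algorithm divides time recursively. Within an interval, it keeps only the nodes next to the switches that move, and it replaces the rest of the circuit by a sparse approximation. There are many intervals, so the errors must be summable. Three devices bound the error of each interval by the heat dissipated in it.

1. **Pauses** are inserted at the ends of randomly offset intervals. They barely change the result, and they let the heat control the state at those ends.
2. **Sparsification is arranged so that its error is purely resistive.** Direct sparsification would give an error proportional to the stored energy, which is not summable over intervals.
3. **All circuit responses are approximated by filters with one common set of poles.** The required filter order then grows additively with the depth of the recursion, and signal histories need no further truncation.

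## 3 Conclusion

We showed that wire resistance, sneak paths, grounded parasitic capacitance and repeated spikes can all be included in a linear circuit model at nearly linear cost, for fixed accuracy relative to the heat.

Recent solvers for resistive learning hardware [5, 6] treat nonlinear devices, but they compute static operating points. Model reduction [7] and shared-pole filters [8] accelerate the transients of a fixed network. Recursion over time is standard in offline graph algorithms [9], and Schur complements of changing graphs have been used to maintain effective resistances [10–12]. In those graph problems, each query concerns the graph at one instant. In (1), the answer depends on the whole history.

Several other ideas come from earlier work. Compressing the history of a diffusion goes back to fast heat-potential and convolution methods [13, 14]. Our filters modify the rational skeleton approximation used in [15]. Measuring errors against dissipation is related to singular value approximation of random walks [16]. Identity (6) below is the classical ground-state transform. Random time offsets appear in DSTD [1].

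The results are asymptotic. We have not optimized the exponents, analyzed finite-precision arithmetic, or run experiments. Nonlinear devices, coupling capacitors, and switches triggered by the circuit's own voltages are not covered. Neither are derivatives with respect to spike times, which backpropagation through several spiking layers would also need.

## 4 Methods

We prove (2) and (3) with $O(\varepsilon)$ in place of $\varepsilon$, which suffices. Proofs of the lemmas are in Appendix A.

### 4.1 Normalization

On each connected component of the graph of all pulses, subtract the capacitance-weighted mean of $v_0$, and add it back at the end. This changes neither $Q$ nor $\Gamma_e$, and it ensures that

$$
\|v_0\|_C^2\le W^{O(1)}Q. \tag{4}
$$

Indeed, $\|\dot v\|_C^2\le2mU^2\|v\|_L^2$ gives $\|v(t)-v_0\|_C^2\le2mU^2Q$. Each $I_e$ contains a time at which $(b_e^Tv)^2\le U^2Q$. Hence $(b_e^Tv_0)^2\le W^{O(1)}Q$ for every $e$, and summing along paths gives (4).

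Unless stated otherwise, we use the coordinates $C^{1/2}v$, in which $C$ is the identity. This preserves supports. We write $\|x\|_{I,A}^2=\int_I\|x(t)\|_A^2dt$ and $\partial=d/dt$. For symmetric $\Delta$, the notation $|\Delta|\preceq A$ means $-A\preceq\Delta\preceq A$.

### 4.2 Randomly offset tree with pauses

Let $M$ be an integer of order $\log W$, with a sufficiently large constant. Put

$$
\lambda_0=2^{-M},\qquad\tau=\lambda_0^2,\qquad d=2M+1,\qquad\eta=\varepsilon^2/(2d).
$$

Extend $L$ by zero outside $[0,1]$. Round all switching times to multiples of $\tau$, and add a leak $\lambda_0$ at every node. Call the resulting matrix $L'(t)$.

Draw $o$ uniformly from $\{0,\tau,\dots,1-\tau\}$. Starting from $[-o,2-o]$, bisect every interval whose interior contains a rounded switching time. At each end of a bisected interval of length $\ell$, insert a *pause* of length $\eta\ell$. During the pause, the switches keep the state they have just inside that end.

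We obtain a longer time axis $[0,T]$, a matrix $\bar L(t)$, and a tree of intervals. Each internal vertex has four consecutive children: a pause, two halves, and a pause. The matrix $\bar L$ is constant on leaves. The root has depth $1$, and all depths are at most $d+1$.

Padding multiplies lengths by at most $1+2\eta d\le2$. Thus $T\le4$, and the tree has the following property.

**(P)** *If $J$ is $I$ or a child of $I$, then the first and last leaves contained in $J$ have length at least $\eta|I|/4$.*

Let $\bar v$ solve $(\partial+\bar L)\bar v=0$ with $\bar v(0)=v_0$, and let $\bar Q=\int_0^T\|\bar v\|_{\bar L}^2$. Let $v^\dagger$ be the true solution, placed on the padded axis and frozen during pauses.

**Lemma 1.** *With probability at least $0.99$, $\bar Q=O(Q)$ and*

$$
\|\bar v(T)-v(1)\|^2+\int_0^T\|\bar v-v^\dagger\|_{\bar L}^2=O(\varepsilon^2Q).
$$

### 4.3 Sparse impedances

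For a vertex $I$, let $A_I$ be the leak plus the Laplacian of the pulses that conduct throughout $I$. Its spectrum lies in $[2^{-M},2^M]$, and $A_I=\bar L$ on a leaf. Let $A_I^-$ be the matrix of the parent, with $A_I^-=\lambda_0$ at the root. Put $B_I=A_I-A_I^-\succeq0$.

The *terminals* $V_I$ are the ends of those pulses that conduct during part of $I$ but not throughout its parent. At the root, all nodes are terminals. The matrix $B_I$ is supported on $V_I$, and $V_J\subseteq V_I$ for each child $J$.

A switching time is interior to at most $d$ bisected intervals. Therefore the size of the tree, the sum $\sum_I|V_I|$, and the total number of pulses in all $B_I$ are $O(md)$.

**Lemma 2.** *Let $s>0$ and $0<\gamma\le1/2$ satisfy $s,1/\gamma\le W^{O(1)}$. In $\tilde O(m\gamma^{-2})$ operations, one can construct for every $I$ a linear operator $Z_{I,s}$ equal to the $V_I\times V_I$ block of*

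$$
(s+A_I+\Delta_{I,s})^{-1},\qquad\text{where }|\Delta_{I,s}|\preceq\gamma A_I^-.
$$

*The failure probability can be made any fixed negative power of $W$. Applying every operator once costs $\tilde O(m\gamma^{-2})$ in total. Under the hypothesis of Theorem 2, one can take $\Delta_{I,s}=0$, with both costs $\tilde O(mw^3)$.*

### 4.4 Filters with common poles

**Lemma 3.** *For $0<\delta\le1/2$, there are a set $\mathcal S\subset[2^{-M},2^M]$ of size $O(M\log(M/\delta))$ containing $\lambda_0$, a number $1\le\kappa\le(M/\delta)^{O(1)}$, and explicit strictly proper real rational functions $k_0$ and $k_s$ $(s\in\mathcal S)$ with the following properties. Their denominators divide $D(z)=z\prod_{s\in\mathcal S}(z+s)^4$. For $\operatorname{Re}z\ge2^{-M}$ and $\lambda\in[2^{-M},2^M]$,*

$$
\left|(z+\lambda)\Big(k_0(z)+\sum_s\frac{k_s(z)}{s+\lambda}\Big)-1\right|\le\frac\delta2\,\frac{\lambda|z|}{(\lambda+|z|)^2},
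\qquad
|k_s(z)|\le\kappa\,\frac{s^2|z|}{(s+|z|)^3}.
$$

We fix $\delta=(\varepsilon/\log W)^{O(1)}$ in Appendix A.6. We apply Lemma 2 to every $s\in\mathcal S$, with $\gamma=\delta/(16\kappa|\mathcal S|)$.

On $I=[t_0,t_1]$, let $G_I=(\partial+A_I)^{-1}$ and $G_I^-=(\partial+A_I^-)^{-1}$ be the solution operators with zero state at $t_0$. Let $\tilde G_I$ be the causal convolution with transfer function

$$
\tilde G_I(z)=k_0(z)+\sum_{s\in\mathcal S}k_s(z)\,(s+A_I+\Delta_{I,s})^{-1}.
$$

### 4.5 Simulation algorithm

A vertex receives the voltage $u$ predicted by its parent. It returns the current $j_I$ carried by the pulses that the parent omitted. Currents are extended by zero outside their intervals.

> **Algorithm 1:** $\mathrm{Respond}(I,u)$
>
> 1. Set $q\leftarrow-B_Iu$.
> 2. For each child $J$, in time order, set $q\leftarrow q+\mathrm{Respond}\big(J,\,(u+\tilde G_Iq)|_J\big)$.
> 3. Set $\hat v_I\leftarrow u+\tilde G_Iq$.
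> 4. Return $j_I=q-B_I(\hat v_I-u)$.

At the root, we take $u=e^{-\lambda_0t}v_0$ and output $\hat v=(u+G_I^-j_I)(T)$.

We now execute this recursion exactly with few numbers. The currents $q$ and $j_I$ are supported on $V_I$ and depend only on $u|_{V_I}$. Hence the blocks $Z_{I,s}$ suffice.

Let $\mathcal F_l$ be the solution space of $D(\partial)^l\psi=0$. It has dimension $l\deg D$, has an explicit basis of functions $t^ie^{-st}$, and is invariant under translation. Causal convolution maps $\mathcal F_l\times\mathcal F_{l'}$ into $\mathcal F_{l+l'}$. The function $e^{-\lambda_0t}$ and the impulse responses of $k_0$ and $k_s$ lie in $\mathcal F_1$.

A vertex of depth $l$ receives the coefficients of $u|_{V_I}$ in $\mathcal F_l$. It returns the vectors $(\psi*j_I)(t_1)$ for $\psi$ in a basis of $\mathcal F_l$. This representation is closed under the recursion:

- By translation invariance, the vectors returned by a child $J$ give $\psi*j_J$ explicitly at all later times, for every $\psi\in\mathcal F_{l+1}$.
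- The voltage passed to the next child therefore has entries in $\mathcal F_{l+1}$. We obtain it by applying the $Z_{I,s}$ to coefficient vectors.
- For $\psi\in\mathcal F_l$, the value $(\psi*j_I)(t_1)$ requires only convolutions of $q$ with kernels in $\mathcal F_{l+1}$, and these are available.

The vectors returned by the root determine $\hat v$. Each vertex applies $B_I$ and the $Z_{I,s}$ only $\tilde O(1)$ times. By Lemma 2, the total cost is $\tilde O(m\varepsilon^{-O(1)})$ in general and $\tilde O(mw^3)$ in the setting of Theorem 2.

## Appendix A. Proofs

### A.1 Error caused by pauses

Suppose that $(\partial+A(t))x=f$, with $A(t)\succ0$ and zero initial state. Multiplying by $x$ and integrating gives

$$
\|x(\text{end})\|^2+\int\|x\|_A^2\le\int\|f\|_{A^{-1}}^2. \tag{5}
$$

**Proof of Lemma 1.** Apply (5) to $v^\dagger-\bar v$, with $f=(\partial+\bar L)v^\dagger$.

Outside the pauses, $f=(L'-L)v$. This equals $\lambda_0v$ except on a set of measure at most $2m\tau$. By (4), these times contribute at most $W^{O(1)}(\lambda_0+\tau/\lambda_0)Q\le\varepsilon^2Q$.

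A pause inserted at an endpoint $t$ of an interval of length $\ell$ contributes $\eta\ell\|v(t)\|_{L'(t\pm)}^2$. For each dyadic $\ell$, a given multiple of $\tau$ is a left endpoint of such an interval with probability at most $2\tau/\ell$. The same holds for right endpoints. The expected total contribution of the pauses is therefore at most

$$
2\eta d\sum_{t\in\tau\mathbb Z\cap[-1,2]}\tau\left(\|v(t)\|^2_{L'(t+)}+\|v(t)\|^2_{L'(t-)}\right).
$$

The function $v$ is $W^{O(1)}\|v_0\|$-Lipschitz, so each of the two Riemann sums is at most $Q+W^{O(1)}\lambda_0Q\le2Q$. Markov's inequality gives the error bound.

The pauses make the same contribution to $\int\|v^\dagger\|_{\bar L}^2$, which is thus $O(Q)$. The triangle inequality gives $\bar Q=O(Q)$. ∎

### A.2 Sparsification with resistive errors

The Schur complement $\operatorname{Sc}(Y,V)$ is the quadratic form on $V$ obtained by minimizing the form $Y$ over the other coordinates. We use two published results, each with polylogarithmic dependence on the inverse failure probability.

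- **[17, Theorem 2.2].** For a Laplacian $\mathcal L$ with $n'$ nodes and $m'$ edges, one can compute in $\tilde O(m'+n'\gamma^{-2})$ time a Laplacian on $V$ with $\tilde O(|V|\gamma^{-2})$ edges that lies between $(1\pm\gamma)\operatorname{Sc}(\mathcal L,V)$. We apply this to each connected component.
- **[18], with Richardson iteration.** Let $Y$ be a Laplacian plus a positive diagonal, with $m'$ nonzero entries. One can construct and apply a symmetric linear operator between $(1\pm\zeta)Y^{-1}$ in $\tilde O(m'\log(1/\zeta))$ time.

**Proof of Lemma 2.** We work in the original coordinates and put $\gamma'=\gamma/(10d)$. Descending the tree, we build matrices $Y_I=\operatorname{diag}(y_I)+\mathcal L_I$ on $V_I$, where $\mathcal L_I$ is a Laplacian and $(y_I)_a\ge\lambda_0c_a$. At the root, $Y_I=sC+A_I$.

For a child $J$, define $h$ by $h=1$ on $V_J$ and $Y_Ih=0$ elsewhere. The maximum principle gives $0\le h\le1$, and $h$ vanishes only on components that miss $V_J$. Let $\mathcal L_I^h$ be $\mathcal L_I$ with the weight of each edge $ab$ multiplied by $h_ah_b$. For the entrywise product $hx$, expansion gives

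$$
(hx)^TY_I(hx)=x^T\mathcal L_I^hx+\sum_ah_a(Y_Ih)_ax_a^2. \tag{6}
$$

Minimizing over the coordinates outside $V_J$ yields

$$
\operatorname{Sc}(Y_I,V_J)=\operatorname{diag}\big((Y_Ih)|_{V_J}\big)+\operatorname{Sc}(\mathcal L_I^h,V_J).
$$

The diagonal entries of the first term are at least those of $y_I$. The second term is at most $\mathcal L_I^h\preceq\mathcal L_I$. We form $Y_J$ by keeping the first term, sparsifying the second with accuracy $\gamma'$, and adding $B_J$.

In the actual computation, we find $h$ to a sufficiently small inverse-polynomial accuracy and clip it to $[0,1]$. We also keep the diagonal at least $\lambda_0C$. Both terms above are $W^{O(1)}$-Lipschitz in $h$. For the second, this holds because a Laplacian has a minimizing extension that does not increase the maximum norm. Thus

$$
Y_J=\operatorname{Sc}(Y_I,V_J)+E_J+B_J,\qquad
|E_J|\preceq\gamma'(\mathcal L_I+\lambda_0C),\qquad
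\mathcal L_J\preceq(1+\gamma')\mathcal L_I+B_J.
$$

By induction, $\mathcal L_I\preceq(1+\gamma')^dA_I\preceq2A_I$, so $|E_J|\preceq3\gamma'A_J^-$.

Schur complements compose, and they commute with adding a matrix supported on the retained nodes. Hence $Y_J=\operatorname{Sc}(sC+A_J+\sum E,\,V_J)$, where the sum runs along the path from the root and $|\sum E|\preceq3d\gamma'A_J^-$. In particular, all $Y_J$ have norm and inverse norm at most $W^{O(1)}$, as needed to compute $h$.

Finally, the solver applies $(Y_J+E')^{-1}$ for some $|E'|\preceq\gamma'\lambda_0C$. Take $\Delta_{J,s}=\sum E+E'$. The cost follows because the $Y_I$ have $\tilde O(m\gamma^{-2})$ nonzero entries in total.

For bounded treewidth, root the decomposition and assign to each node a bag containing it. For each $I$, mark the bags assigned to $V_I$, and close this set under lowest common ancestors. This marks at most $2|V_I|$ bags. Every component of unmarked bags borders at most two marked bags.

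Let $V_I'$ be the union of the marked bags. The sets $V_I'$ are nested. The exact Schur complement of $sC+A_I$ onto $V_I'$ has a decomposition of width at most $2w+1$, obtained by merging each marked bag with its nearest marked ancestor.

To pass from $V_I'$ to $V_J'$, eliminate nodes from the bottom up, each at the highest bag marked for $I$ that contains it. Its remaining neighbors then lie in that bag, in the nearest marked ancestor of that bag, or in two bordering bags marked for $J$. There are $O(w)$ of them. Elimination and exact solution therefore cost $O(w^3|V_I|)$ per vertex. ∎

### A.3 Rational approximation

**Proof of Lemma 3.** For an integer $R\ge2$, put

$$
\mathcal S=\{2^{i/R}:|i|\le RM\},\qquad
\rho(x)=\prod_{s\in\mathcal S}\frac{s-x}{s+x},\qquad
\Phi(x)=\frac{1+3x}{(1+x)^3}.
$$

Let $a$ range over the powers of two in $[2^{-M},2^M]$. For $a<2^M$, define

$$
\rho_a(x)=\frac{x\rho(x)}{(a-x)(2a-x)},\qquad
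\pi_a(z)=\Phi\Big(\frac z{2a}\Big)-\Phi\Big(\frac za\Big),
$$

omitting the subtracted term when $a=2^{-M}$. For $a=2^M$, define $\rho_a(x)=x\rho(x)/a^2$ and $\pi_a(z)=1-\Phi(z/a)$. Then $\sum_a\pi_a=1$. Set

$$
\chi_a(z)=-\frac{\pi_a(z)}{\rho_a(-z)},\qquad
\theta(z,\lambda)=\sum_a\chi_a(z)\rho_a(\lambda).
$$

Since $\theta(z,-z)=-1$, the function $(1+\theta)/(z+\lambda)$ of $\lambda$ has only the simple poles $-s$. It is bounded at infinity. Its partial fraction expansion is $k_0+\sum_sk_s/(s+\lambda)$, where

$$
k_0=\pm4^{-M}\chi_{2^M},\qquad
k_s(z)=\frac{\operatorname{Res}_{\lambda=-s}\theta(z,\lambda)}{z-s}.
$$

Because $\rho(-z)=1/\rho(z)$, each $\chi_a$ contains the factor $\rho(z)$, which cancels $z-s$. All denominators therefore divide $D$.

In the right half-plane, $|\Phi(x)|=O((1+|x|)^{-2})$ and $|1-\Phi(x)|=O(|x|^2(1+|x|)^{-2})$. Each factor of $\rho$ has modulus at most $1$ there. At least $R$ elements of $\mathcal S$ lie within a factor of two of $\lambda$, and their factors in $\rho(\lambda)$ have modulus at most $1/3$. In the stated ranges, we obtain

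$$
|\chi_a(z)|=O\Big(|\rho(z)|\frac{a^2|z|}{(a+|z|)^2}\Big),\qquad
|\rho_a(\lambda)|=O\Big(3^{-R}\frac{\lambda}{(a+\lambda)^2}\Big).
$$

In particular, all the filters are strictly proper.

The inequality $(a+x)(a+y)\ge a(x+y)$ now gives $|\theta|=O(M3^{-R})\lambda|z|/(\lambda+|z|)^2$. A suitable $R=O(\log(M/\delta))$ proves the first bound.

For the second bound, $\int_0^\infty\ln\coth x\,dx=\pi^2/8$ gives

$$
|\operatorname{Res}_{-s}\rho|\le2s\prod_{i\ge1}\coth^2\frac{i\ln2}{2R}\le2se^{8R}.
$$

Hence $|\operatorname{Res}_{-s}\rho_a|=O(e^{8R}s^2/(a+s)^2)$, and so

$$
|\operatorname{Res}_{\lambda=-s}\theta|=O(Me^{8R})\,|\rho(z)|\,\frac{s^2|z|}{(s+|z|)^2}.
$$

Since $|\rho(z)/(z-s)|\le1/|z+s|\le\sqrt2/(s+|z|)$, we may take $\kappa=O(Me^{8R})$. ∎

### A.4 Error of one evaluation

**Definition 1.** Fix $I=[t_0,t_1]$. Let $\phi(x)=x/(1+x)$, which is operator monotone, and put

$$
|p|_I^2=p^T\phi(|I|A_I)p,\qquad
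X(z)=|z|\,\phi(A_I/|z|),\qquad
H(z)=A_I^-+X(z).
$$

For a function $x$ on $I$, define

$$
[x]^2=\inf\frac1{2\pi}\int_{\operatorname{Re}z=1/|I|}\|\tilde x(z)\|_{H(z)}^2\,|dz|.
$$

The infimum runs over extensions of $x$ to $[t_0,\infty)$, and $\tilde x$ is the Laplace transform with origin $t_0$. Define $[x]_*$ in the same way with $H^{-1}$.

Clearly $|p|_I\le\|p\|$. Since $H\preceq2A_I$, Parseval's identity gives

$$
[x]\le\sqrt2\,\|x\|_{I,A_I},\qquad\|r\|_{I,A_I^{-1}}\le\sqrt2\,e\,[r]_*. \tag{7}
$$

**Lemma 4.** *For every square-integrable $q$ on $I$, we have $\tilde G_Iq=G_I(q+r)$ with $[r]_*\le\delta\,[G_Iq]$.*

**Proof.** Write $A=A_I$ and $A^-=A_I^-$. The residual $r$ is obtained from $G_Iq$ by the transfer function

$$
\mathcal E(z)=(z+A)\tilde G_I(z)(z+A)-(z+A).
$$

It suffices to show that $|y^T\mathcal Ex|\le\delta\|x\|_H\|y\|_H$ for $\operatorname{Re}z\ge1/|I|$. Then $\mathcal E$ is bounded and analytic there, hence causal, and it can be applied to any extension of $G_Iq$.

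If all $\Delta_{I,s}$ vanish, Lemma 3 gives the bound $(\delta/2)\|x\|_X\|y\|_X$. For $\Delta=\Delta_{I,s}$, we have

$$
(s+A+\Delta)^{-1}-(s+A)^{-1}=-(s+A)^{-1}\Delta'(s+A)^{-1},
$$

where $\Delta'=\Delta-\Delta(s+A+\Delta)^{-1}\Delta$. Since $s+A+\Delta\succeq A^-/2$, we have $|\Delta'|\preceq2\gamma A^-$.

Put $\nu^2=(s+|z|)^3/(s^2|z|)\ge1$. The scalar inequality $(|z|+\lambda)/(s+\lambda)^2\le(|z|+s)/s^2$ gives $\|(z-s)(s+A)^{-1}x\|_A\le\nu\|x\|_X$. Therefore

$$
\|(s+A)^{-1}(z+A)x\|_{A^-}\le\|x\|_{A^-}+\nu\|x\|_X\le2\nu\|x\|_H.
$$

By Lemma 3, $|k_s|\le\kappa/\nu^2$. Each $s$ thus adds at most $8\gamma\kappa\|x\|_H\|y\|_H$, and $8\gamma\kappa|\mathcal S|=\delta/2$. ∎

From here on, $\lesssim$ hides factors $(M/\eta)^{O(1)}$. These factors do not depend on $\delta$.

**Lemma 5.** *Let $A'\in\{A_I,A_I^-\}$ and $G'=(\partial+A')^{-1}$ on $I$.*

*(a) If $(\partial+A')u=f$ on $I$, then $[u]\lesssim|u(t_0)|_I+\|f\|_{I,A'^{-1}}$.*

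*(b) We have $\|G'r\|_{I,A'}\lesssim[r]_*$. Also, $|p^T(G'r)(t)|\lesssim|p|_I\,[r]_*$ for all $p$ and all $t\in I$.*

*(c) If $(\partial+A_I)x=f$ on $[t,t_1]\subseteq I$, then $\|x\|_{[t,t_1],A_I}\le|x(t)|_I+\|f\|_{[t,t_1],A_I^{-1}}$.*

*(d) Let $K\subseteq I$ be a leaf with $|K|\ge\eta|I|/4$, and let $(\partial+A_K)y=f$ on $K$. At both ends of $K$, $|y|_I\lesssim\|y\|_{K,A_K}+\|f\|_{K,A_K^{-1}}$.*

**Proof.** We use $|z+\lambda|^2\ge(|z|+\lambda)^2/2$. Since $H\preceq A'+|z|$,

$$
\|H^{1/2}(z+A')^{-1}A'^{1/2}\|\le\sqrt2. \tag{8}
$$

Next, let $x=(z+A')^{-1}p$ and $P=p^T\phi(A_I/|z|)p$. Operator monotonicity gives $\|x\|_{A'}^2\le2P/|z|$ and $\|A'x\|^2\le2P$. From $zx=p-A'x$ we obtain $\|x\|_X^2\le6P/|z|$. Hence $\|x\|_H^2\le8P/|z|$.

On the line $\operatorname{Re}z=1/|I|$, each eigenvalue $\lambda$ of $A_I$ satisfies

$$
\int\frac{\lambda\,|dz|}{|z|(|z|+\lambda)}\le4\ln(1+|I|\lambda)=O(M)\,\phi(|I|\lambda).
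$$

Consequently,

$$
\int\|(z+A')^{-1}p\|_H^2\,|dz|=O(M)\,|p|_I^2. \tag{9}
$$

For (a), extend $f$ by zero, continue $u$ by its equation, and use (8) and (9).

The first part of (b) follows from the transpose of (8). For the second, apply the Cauchy–Schwarz inequality and (9) to the inversion formula

$$
p^T(G'r)(t)=\frac1{2\pi i}\int e^{z(t-t_0)}\big((z+A')^{-1}p\big)^T\tilde r(z)\,dz.
$$

Part (c) follows from (5) and $\int_0^{|I|}\lambda e^{-2\lambda t}dt\le\phi(|I|\lambda)$.

For (d), note that $\phi(|I|A_I)\preceq\phi(|I|A_K)\preceq(4/\eta)\phi(|K|A_K)$. A component of $y$ with eigenvalue $\lambda$ of $A_K$ satisfies

$$
\sup_Ky^2\le|K|^{-1}\int_Ky^2+2\int_K|y\dot y|.
$$

After multiplication by $\phi(|K|\lambda)\le\min(1,|K|\lambda)$, the right side is at most $\int_K(4\lambda y^2+f^2/\lambda)$. Sum over the components. ∎

### A.5 Accumulation of errors

**Definition 2.** A *disturbed run* is Algorithm 1 with each evaluation $\tilde G_Iq$ replaced by $G_I(q+r)$, for a prescribed function $r$. We denote this disturbance by $r_{I,J}$ in step 2 and by $r_I$ in step 3. Summing over all evaluations, put

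$$
\beta^2=\sum[r]_*^2,\qquad S^2=\sum[G_Iq]^2.
$$

**Lemma 6.** *Every disturbed run satisfies*

$$
S\lesssim\sqrt{\bar Q}+\beta,\qquad
\|\hat v-\bar v(T)\|^2+\sum_I\|\hat v_I-\bar v\|_{I,A_I}^2\lesssim\beta^2.
$$

**Proof.** *Identities.* At vertex $I$, let $f_I=(\partial+A_I^-)u$ and $x_I=u+G_I^-j_I$. Let $x_I^\circ=u+G_Iq$ for the final value of $q$. Both $x_I$ and $x_I^\circ$ are continuous and start at $u(t_0)$. At every stage of step 2,

$$
(\partial+A_I)(u+G_Iq)=f_I+\sum_{J\text{ already processed}}j_J. \tag{10}
$$

By (10) and causality, on each child $J$ we have

$$
f_J=f_I+r_{I,J},\qquad x_J=x_I^\circ+G_Ir_{I,J}. \tag{11}
$$

Step 4 gives $j_I+r_I=(\partial+A_I^-)G_I(q+r_I)$. Hence

$$
x_I=x_I^\circ+G_Ir_I-G_I^-r_I,\qquad\hat v_I=x_I^\circ+G_Ir_I. \tag{12}
$$

At the root, $f_I=0$ and $\hat v=x_I(T)$.

Define $y=x_K^\circ$ and $f=f_K$ on each leaf $K$, and set $y(T+)=\hat v$. By (10), $(\partial+\bar L)y=f$ on each leaf. Let $Q_y=\int_0^T\|y\|_{\bar L}^2$.

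*Reduction.* The run is linear in $v_0$ and the disturbances, and there are at most $d+1$ depths. It therefore suffices to treat two cases.

- **Case A:** there are no disturbances. By (11) and (12), $y$ is continuous and all of $y,x_I,x_I^\circ,\hat v_I$ equal $\bar v$. Thus $\hat v=\bar v(T)$ and $Q_y=\bar Q$.
- **Case B:** $v_0=0$, and disturbances occur only at vertices of one depth $l_0$.

*Energy in Case B.* Since $\bar L\succeq A_I$ on $I$, (7) gives $\int\|f\|_{\bar L^{-1}}^2\lesssim\beta^2$.

By (11) and (12), $y$ can jump only at the right end $t$ of a vertex $I$ of depth $l_0$ or of one of its children. The jump $\zeta_t$ is a signed sum of at most three values $(G_Ir)(t)$ or $(G_I^-r)(t)$, for disturbances $r$ at $I$. Let $\beta_I^2$ be the part of $\beta^2$ belonging to $I$. Lemma 5(b) gives

$$
|y(t-)^T\zeta_t|\lesssim\beta_I\,|y(t-)|_I,\qquad\|\zeta_t\|\lesssim\beta_I.
$$

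By (P), Lemma 5(d) applies to the leaf ending at $t$. These leaves are distinct, so $\sum_t|y(t-)|_I^2\lesssim Q_y+\beta^2$. The energy identity now gives

$$
\tfrac12\|\hat v\|^2+Q_y=\int y^Tf+\sum_t\left(y(t-)^T\zeta_t+\tfrac12\|\zeta_t\|^2\right)\lesssim\beta\sqrt{Q_y}+\beta^2.
$$

Hence $\|\hat v\|^2+Q_y\lesssim\beta^2$.

*Intermediate voltages.* We claim that in both cases, summing over the vertices of any one depth $l$,

$$
\sum_I\Big(\|x_I^\circ\|_{I,A_I}^2+\sum_t|x_I^\circ(t)|_I^2+\|f_I\|_{I,(A_I^-)^{-1}}^2\Big)\lesssim Q_y+\beta^2. \tag{13}
$$

Here $t$ runs over the left ends of $I$ and of its children. If $x_I^\circ$ is replaced by $y$, and $x_I^\circ(t)$ by $y(t+)$, then the first two terms obey this bound by (P) and Lemma 5(d). This settles Case A. In Case B there are three possibilities.

- If $l>l_0$, then $x_I^\circ=y$. The function $f_I$ is a restriction of a disturbance at an ancestor $I'$ with $A_{I'}\preceq A_I^-$. Use (7).
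- If $l=l_0$, then $f_I=0$. Also, $y-x_I^\circ=G_Ir_{I,J}$ on each child $J$, and $y=x_I^\circ$ if $I$ is a leaf. Use Lemma 5(b).
- If $l<l_0$, then $f_I=0$ and $x_I^\circ(t)=y(t+)$. The difference $x_I^\circ-y$ vanishes outside the descendants $I'$ of depth $l_0$. On each $I'$, it is piecewise a signed sum of at most three terms $G_{I'}r$ or $G_{I'}^-r$. Use Lemma 5(b) and $A_I\preceq A_{I'}^-\preceq A_{I'}$.

This proves (13). Together with (12) and Lemma 5(b), it gives $\sum_I\|\hat v_I\|_{I,A_I}^2\lesssim\beta^2$ in Case B. The second assertion of the lemma follows.

*Sizes of the evaluations.* Consider the evaluation made for a child that starts at $t$. The function $u+G_Iq$ equals $x_I^\circ$ up to time $t$. After $t$, it solves $(\partial+A_I)x=f_I$, by (10). For the last evaluation, it equals $x_I^\circ$ throughout $I$. By (7),

$$
[G_Iq]\le\sqrt2\,\|u+G_Iq\|_{I,A_I}+[u].
$$

Lemma 5(c) bounds the first term, and Lemma 5(a) bounds the second, by the quantities in (13). Each vertex has at most five evaluations. Summing over depths gives $S^2\lesssim Q_y+\beta^2$, which proves the first assertion. ∎

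### A.6 Proofs of Theorems 1 and 2

*Voltages.* Assume that the events of Lemmas 1 and 2 hold. Let $\Pi=(M/\eta)^{O(1)}\ge1$ bound the factors hidden in Lemma 6, and choose $\delta=\varepsilon/(2\Pi^2)$.

By Lemma 4, the actual run of Algorithm 1 is a disturbed run with $\beta\le\delta S$. The quantity $S$ is finite and satisfies $S\le\Pi(\sqrt{\bar Q}+\delta S)$. Hence $S\le2\Pi\sqrt{\bar Q}$, and Lemma 6 gives

$$
\|\hat v-\bar v(T)\|^2+\sum_I\|\hat v_I-\bar v\|_{I,A_I}^2\le\varepsilon^2\bar Q. \tag{14}
$$

With Lemma 1, this proves (2). The costs were established in Section 4.5.

*Gradients.* Return to the original coordinates. Let $C\dot p=L(t)p$ with $p(1)=p_1$. Differentiating (1) with respect to $g_e$ and pairing with $p$ gives

$$
\Gamma_e=-g_e\int_{I_e}(b_e^Tp)(b_e^Tv)\,dt.
$$

The function $p$ describes the same circuit with its schedule reversed, and its heat is $Q'\le\frac12\|p_1\|_C^2$. Normalize $p_1$ as in Section 4.1, and run the algorithm for it on the mirror image of the same tree. Lemma 1 applies, because its proof treats left and right endpoints alike.

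The vertices $I$ for which $e$ occurs in $B_I$ partition the padded conduction interval of $e$. Put $\alpha_e=\sqrt{g_e}\,b_e^T\hat v_I$ on these vertices and $\alpha_e=0$ elsewhere, and then delete the pauses. We have $B_I\preceq A_I$ and $\sum_{I\ni t}B_I\preceq\bar L(t)$. Thus (14) and Lemma 1, together with (4) for the rounding of $I_e$, give

$$
\sum_e\big\|\alpha_e-\sqrt{g_e}\,\mathbf 1_{I_e}b_e^Tv\big\|_{L^2}^2=O(\varepsilon^2Q).
$$

Define $\alpha_e'$ from $p$ in the same way. By the Cauchy–Schwarz inequality,

$$
\sum_e|\Gamma_e+\langle\alpha_e,\alpha_e'\rangle|=O(\varepsilon\sqrt{QQ'}).
$$

Let $\xi$ be a Brownian motion that is frozen during pauses. The product $(\int\alpha_e\,d\xi)(\int\alpha_e'\,d\xi)$ has mean $\langle\alpha_e,\alpha_e'\rangle$ and variance at most $2\|\alpha_e\|_{L^2}^2\|\alpha_e'\|_{L^2}^2$. Let $-\hat\Gamma_e$ be its average over $\lceil\varepsilon^{-2}\rceil$ independent motions. The expected total sampling error is $O(\varepsilon\sqrt{QQ'})$, so Markov's inequality gives (3), with failure probability at most $0.01$.

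It remains to compute these integrals. On each leaf, sample jointly the integrals against $d\xi$ of a basis of $\mathcal F_{2d+3}$ and of its time reversal. They form a Gaussian vector of dimension $\tilde O(1)$ with explicit covariance. Add these vectors up the tree.

Now let a vertex of depth $l$ also return $\int_I(\psi*j_I)\,d\xi$ for $\psi$ in a basis of $\mathcal F_l$. As in Section 4.5, both these vectors and $\int_I\hat v_I\,d\xi$ on $V_I$ require only $\int_I(\psi*q)\,d\xi$ for $\psi\in\mathcal F_{l+1}$. The contribution of $j_J$ on $J$ is returned by the child $J$. Its contribution after $J$, and that of $-B_Iu$, are integrals of explicit elements of $\mathcal F_{2l+1}$ over vertices of the tree. Each motion therefore costs as much as a constant number of simulations, up to logarithmic factors.

The failure probabilities sum to less than $0.1$. ∎

### A.7 Proof of Proposition 3

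We may assume that $\mu$ is large and that the graph has no isolated vertices. Let $\mathcal L$ be its Laplacian, and put $\sigma=\mu^{-4}$ and $\omega=\mu^{-10}$.

Give each vertex a unit capacitor, and make each edge a permanent unit resistor. Join each vertex by a unit resistor to a sink of capacitance $\omega^{-2}$. All these nodes start at voltage $0$. For each edge $ab$ in turn, do the following.

1. Connect a fresh unit capacitor at voltage $1$ to $a$, with conductance $\omega^{-2}$, for time $\omega$.
2. Wait for time $\sigma$.
3. Connect a fresh unit capacitor at voltage $0$, the *probe*, to $b$ in the same way.
4. Wait for time $\ln(1/\omega)$.

All voltages stay in $[0,1]$, and the sink stays below $\omega$. Each round therefore starts with vertex voltages at most $2\omega$. Each connection averages two voltages, up to an error $O(\mu\omega)$. The probe ends at

$$
\tfrac14e^{-\sigma}(e^{-\sigma\mathcal L})_{ab}+O(\mu\omega)
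=\tfrac14e^{-\sigma}\Big(\sigma+\frac{\sigma^2}2\,(n_{ab}-\deg a-\deg b)\Big)+O(\mu^{-9}),
$$

where $n_{ab}$ is the number of triangles through $ab$.

After time is rescaled to $[0,1]$, the circuit has $m=O(\mu)$, $U=\mu^{O(1)}$ and $Q\le\mu$. Since $\sigma^2=\mu^{-8}$, the bound (2) with $\varepsilon=\mu^{-10}$ determines every $n_{ab}$. ∎
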